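# A Short Proof of Cramér–Rao Efficiency and Concentration Bounds for Quantum U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta, Warsi and Chatterjee showed that the quantum U-statistic is the only unbiased permutation-invariant observable for a polynomial functional, that it is asymptotically Cramér–Rao efficient, and that it obeys a variance-sensitive concentration bound and a Moderate Deviation Principle (MDP). We give a short, self-contained proof of all four statements. The two tail results were originally obtained from two separate graph expansions. Here both follow from one observation: every local observable is the Hermitian part of a local operator that has a given product vector as an eigenvector. Used twice, this bounds the cumulant generating function from above and below at once. The proof needs no cluster expansion, tree counting or higher cumulants, and it improves the constants.

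## I. Introduction

Many quantities attached to an unknown quantum state $\rho$, such as its purity or its $\chi^2$-divergence from a known state, are polynomials in $\rho$. A real polynomial functional of degree at most $k$ can be written as
$$f(\rho)=\operatorname{Tr}[O\rho^{\otimes k}],$$
where the *kernel* $O$ is a permutation-invariant observable on $k$ copies. Given $n\ge k$ copies, one estimates $f(\rho)$ by measuring the *quantum U-statistic* of Guţă and Butucea [2],
$$U_n=\binom nk^{-1}\sum_{\Lambda\subseteq[n],\ |\Lambda|=k}O_\Lambda ,$$
where $O_\Lambda$ is $O$ acting on the copies in $\Lambda$. Let $Z_n$ be the outcome of this measurement on $\rho^{\otimes n}$, and write
$$b=\|O\|_\infty,\qquad v_n=n\operatorname{Var}(Z_n),\qquad V=\operatorname{Var}_\rho(\nabla f(\rho)),\qquad \Phi_n(t)=\frac1n\log\mathbb E\,e^{nt(Z_n-f(\rho))}.$$

The main result of Dasgupta, Warsi and Chatterjee [1] has four parts: uniqueness, efficiency, concentration and moderate deviations. We prove them as Theorems 1–4, with no additional hypothesis and without using any result of [1].

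### A. Uniqueness and Asymptotic Cramér–Rao Efficiency

The first part says that no other permutation-invariant $n$-copy observable is unbiased for $f$. The second says that
$$\operatorname{Var}(Z_n)=\frac Vn+\mathcal O(n^{-2}),$$
and that $V/n$ is the quantum Cramér–Rao bound. The proofs in [1] use an inductive spanning lemma, the quantum Hoeffding decomposition of [2], and estimation theory with nuisance parameters.

Three classical arguments suffice when applied directly: polarization, as in Halmos [3] (see also Harrow [4]), Hoeffding's count of overlaps [5], and Helstrom's Cauchy–Schwarz argument [6]. We claim no new idea for these two parts.

### B. Variance-Sensitive Concentration and Moderate Deviations

The difficulty lies in the other two parts. The third is the bound
$$\Phi_n(t)\le\frac{v_nt^2}{2}+\Psi(|t|),\qquad \Psi(s)=\sum_{r\ge3}\frac{2^rr^{r-2}}{r!}\,k^{2r-2}b^rs^r,\qquad |t|<\frac1{2ek^2b},\tag{1}$$
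together with the Bernstein-type inequality that follows from it. The fourth is the MDP: if $V>0$, a deviation of size $\varepsilon_n$, with $n^{-1/2}\ll\varepsilon_n\ll1$, has probability $\exp(-(1+o(1))\,n\varepsilon_n^2/(2V))$.

In [1], the bound (1) comes from splitting moments over connected intersection graphs, counting spanning trees with Cayley's formula, and resumming over set partitions. The lower bound in the MDP takes a second expansion, for cumulants of all orders, based on Möbius inversion and the Penrose tree-graph identity.

Upper tail bounds for local observables in product states were obtained earlier by Anshu [7], Kuwahara [8], and De Palma and Pastorello [9]. These do not retain the exact variance. The other routes we know to a two-sided estimate also pass through all cumulants. They include the spanning-tree bound of Féray, Méliot and Nikeghbali [10], and the cluster expansion of Wild and Alhambra [11], which is the input to the short argument in [12, Section III]. Döring and Eichelsbacher [13] show how such cumulant bounds yield an MDP.

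We replace both expansions by a direct proof of
$$\Big|\Phi_n(t)-\frac{v_nt^2}{2}\Big|\le\frac{4k^4b^3|t|^3}{1-k^2b|t|},\qquad |t|<\frac1{k^2b}.$$
This estimate is two-sided, its error term is at most $\Psi(|t|)$, and its range is $2e$ times that of (1).

The idea is as follows. After purification, the state is a product vector $\Omega$. For a local observable $A$, let $P$ project onto the factors of $\Omega$ on the support of $A$. Then $A+[P,A]$ has Hermitian part $A$ and has $\Omega$ as an eigenvector. Conjugating this eigenvalue equation shows how the expectation of $A$ changes under exponential tilting, and the normalization of the tilted state never has to be estimated.

The surrounding tools are standard. The commutator estimate appears in [14, Lemma 3.1] and [8, Lemma 1]. Local anti-Hermitian operators like $[P,A]$ are familiar from Schrieffer–Wolff perturbation theory [15]. Estimating the derivative of a generating function and then integrating is the usual strategy of Stein's method for concentration [16], and it is applied to quantum characteristic functions in [12]. Our contribution is Lemma 3 and its use in Proposition 1.

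Section II treats kernels and gradients, Section III uniqueness, and Section IV efficiency. Section V contains the new argument and the tail bounds.

## II. Kernels and the Gradient–Marginal Equivalence

Throughout, $\mathcal H$ is finite-dimensional, $\rho$ is a state on $\mathcal H$ of any rank, and $\|\cdot\|$ is the operator norm. The functional $f$ is real on states and is a finite sum of constants and terms $\operatorname{Tr}[A_1\rho\cdots A_i\rho]$ with $i\le k$.

By multilinearity, each term equals $\operatorname{Tr}[K\rho^{\otimes i}]$ for some operator $K$. Pad these operators with identities, add them, take the Hermitian part, and average over permutations. The result is a kernel $O$ for $f$. Everything below holds for any kernel, and we exclude the trivial case $O=0$.

For $0\le j\le k$, the $j$-th *marginal kernel* and its variance are
$$O^{(j)}=\operatorname{Tr}_{j+1,\dots,k}\big[O(\mathbb I^{\otimes j}\otimes\rho^{\otimes(k-j)})\big],\qquad \zeta_j=\operatorname{Var}_{\rho^{\otimes j}}(O^{(j)}).$$
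Every expectation value of $O^{(j)}$ is an expectation value of $O$. Hence $O^{(j)}$ is Hermitian with norm at most $b$, and $0\le\zeta_j\le b^2$. Also $\zeta_0=0$.

The gradient $\nabla f(\rho)$ is a Hermitian operator such that $\frac{d}{ds}f(\rho+sX)|_{s=0}=\operatorname{Tr}[X\nabla f(\rho)]$ for all traceless Hermitian $X$. This determines it up to a multiple of $\mathbb I$. We use its centred version
$$G=\nabla f(\rho)-\operatorname{Tr}[\rho\nabla f(\rho)]\,\mathbb I,\qquad\text{so that}\qquad V=\operatorname{Tr}[\rho G^2].$$

**Lemma 1 (Gradient–Marginal Equivalence).** *We have $G=k\,(O^{(1)}-f(\rho)\mathbb I)$. In particular, $V=k^2\zeta_1$.*

*Proof.* The polynomial identity $f(\sigma)=\operatorname{Tr}[O\sigma^{\otimes k}]$ extends from states to all Hermitian $\sigma$ of unit trace. By the product rule and the symmetry of $O$, the derivative in a traceless direction $X$ is
$$k\operatorname{Tr}[O(X\otimes\rho^{\otimes(k-1)})]=k\operatorname{Tr}[XO^{(1)}].$$
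So the two sides of the claimed identity differ by a multiple of $\mathbb I$. Both have mean zero in $\rho$, so they are equal. ∎

## III. Uniqueness of the Quantum U-Statistic

Each $O_\Lambda$ is unbiased for $f$, and therefore so is $U_n$.

**Theorem 1 (Uniqueness).** *If $T$ is a permutation-invariant observable on $n\ge k$ copies and $\operatorname{Tr}[T\sigma^{\otimes n}]=f(\sigma)$ for every state $\sigma$, then $T=U_n$.*

*Proof.* Let $\Delta=T-U_n$. By scaling, $\operatorname{Tr}[\Delta X^{\otimes n}]=0$ for every $X\ge0$. Take $X=s_1\sigma_1+\dots+s_n\sigma_n$, with states $\sigma_i$ and numbers $s_i\ge0$. The resulting polynomial in $s$ vanishes identically. By symmetry, its coefficient of $s_1\cdots s_n$ is
$$n!\,\operatorname{Tr}[\Delta(\sigma_1\otimes\cdots\otimes\sigma_n)].$$
Product states span all operators, so $\Delta=0$. ∎

## IV. Cramér–Rao Efficiency

### A. Variance Expansion and Asymptotic Efficiency

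An *estimator* is a POVM $M$ on $\mathcal H^{\otimes n}$ with real outcomes and finite second moments. It is *locally unbiased* at $\rho$ if its mean on $\sigma^{\otimes n}$ agrees with $f(\sigma)$ to first order along every smooth curve of states through $\rho$.

**Theorem 2 (Variance and Efficiency).** *For every $n\ge k$,*
$$\Big|\operatorname{Var}(Z_n)-\frac Vn\Big|\le\frac{k^4b^2}{n^2}.\tag{2}$$
*Moreover, $V/n$ is the least variance at $\rho$ of a locally unbiased estimator. Hence $U_n$ is asymptotically efficient.*

*Proof.* If $|\Lambda\cap\Gamma|=j$, tracing out the copies outside $\Lambda\cap\Gamma$ gives
$$\operatorname{Tr}[\rho^{\otimes n}O_\Lambda O_\Gamma]-f(\rho)^2=\zeta_j.$$
Therefore
$$\operatorname{Var}(Z_n)=\mathbb E\,\zeta_J,\tag{3}$$
where $J$ is the size of the intersection of two independent uniform $k$-subsets of $[n]$. Counting common points and common pairs gives $\mathbb EJ=k^2/n$ and $\mathbb E[J(J-1)]\le k^4/n^2$.

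We also have $|\zeta_j-j\zeta_1|\le j(j-1)b^2$. Indeed, the left side vanishes for $j\le1$, and for $j\ge2$ both $\zeta_j$ and $j\zeta_1$ lie in $[0,jb^2]$. Taking expectations and using $k^2\zeta_1=V$ proves (2).

Now let $M$ be locally unbiased and put $T=\int x\,M(dx)$. Since $\int(x-T)M(dx)(x-T)\ge0$, the variance of $M$ is at least $\operatorname{Var}_{\rho^{\otimes n}}(T)$.

Consider the states $\rho_s\propto e^{sG/2}\rho\,e^{sG/2}$, and let $L=G_1+\dots+G_n$, where $G_i$ is $G$ acting on copy $i$. At $s=0$, the derivative of $f(\rho_s)$ is $V$, and that of $\rho_s^{\otimes n}$ is $\frac12(L\rho^{\otimes n}+\rho^{\otimes n}L)$. Local unbiasedness and Cauchy–Schwarz give
$$V=\operatorname{Re}\operatorname{Tr}\big[\rho^{\otimes n}L\,(T-f(\rho)\mathbb I)\big]\le\sqrt{nV\operatorname{Var}_{\rho^{\otimes n}}(T)}.$$
Thus the variance of $M$ is at least $V/n$. The observable $f(\rho)\mathbb I+L/n$, which depends on $\rho$, is locally unbiased and attains this value. ∎

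**Remark 1 (Fisher Information Form).** Suppose $\rho>0$, and take any regular coordinates on the state space. The symmetric logarithmic derivatives $L_i$ form a basis of the mean-zero observables. Their Gram matrix for the inner product $(A,B)=\operatorname{Re}\operatorname{Tr}[\rho AB]$ is the quantum Fisher information matrix $\mathcal F$, and $\partial_if=(L_i,G)$. Hence $(\partial f)^{\mathsf T}\mathcal F^{-1}(\partial f)=(G,G)=V$. This is the form of the Cramér–Rao bound in [1, Lemma 5].

**Remark 2 (Degenerate Points).** We have
$$\Pr(J=j)=\binom kj\binom{n-k}{k-j}\Big/\binom nk=j!\binom kj^2n^{-j}+\mathcal O(n^{-j-1}).$$
If $r\le k$ and $\zeta_1=\dots=\zeta_{r-1}=0$, then (3) gives the higher-order scaling
$$\operatorname{Var}(Z_n)=\frac{\operatorname{Var}_{\rho^{\otimes r}}(\nabla^rf(\rho))}{r!\,n^r}+\mathcal O(n^{-r-1}).$$
Here $\nabla^rf(\rho)=\frac{k!}{(k-r)!}O^{(r)}$ is the $r$-th derivative of the homogeneous extension $X\mapsto\operatorname{Tr}[OX^{\otimes k}]$.

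### B. Application: The Bures $\chi^2$-Divergence

For a state $\sigma>0$, let $Y$ solve $\rho=\frac12(\sigma Y+Y\sigma)$. The Bures $\chi^2$-divergence is $f(\rho)=\operatorname{Tr}[\rho Y]-1$. Its gradient is $2Y$, because the linear map $\rho\mapsto Y$ is self-adjoint.

Suppose $\rho\le C\sigma$. If $Yu=yu$, then $\langle u,\rho u\rangle=y\langle u,\sigma u\rangle$, so $0\le Y\le C\,\mathbb I$. It follows that $f(\rho)\le C-1$ and $V\le4C^2$.

The condition $\lambda_{\min}(\sigma)\ge\delta$ allows $C=1/\delta$. On the other hand, $\sigma=\operatorname{diag}(1-\eta,\eta)$ and $\rho=\operatorname{diag}(1-2\eta,2\eta)$ allow $C=2$ for arbitrarily small $\eta$. So a spectral lower bound is sufficient but not necessary for bounded $f(\rho)$ and $V$, which is [1, Theorem 1].

## V. Concentration Bounds and the MDP

### A. A Two-Sided Bound on the Cumulant Generating Function

Let $\psi\in\mathcal H\otimes\mathcal H$ purify $\rho$. A *site* is one copy of $\mathcal H$ together with its purifying space, on which $O$ acts trivially. Put
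$$\Omega=\psi^{\otimes n},\qquad H=n(U_n-f(\rho)\mathbb I),\qquad c=k^2b.$$
For real $t$, define the tilted vector and its expectations by
$$\Omega_t=\frac{e^{tH/2}\Omega}{\|e^{tH/2}\Omega\|},\qquad\langle A\rangle_t=\langle\Omega_t,A\Omega_t\rangle.$$
Since $\Phi_n(t)=\frac1n\log\langle\Omega,e^{tH}\Omega\rangle$, we have
$$\Phi_n(0)=0,\qquad\Phi_n'(t)=\langle U_n\rangle_t-\langle U_n\rangle_0,\qquad\Phi_n''(0)=v_n.\tag{4}$$

**Definition 1.** An operator $A$ has *type* $(j,w)$ if it is a finite sum $\sum_\alpha A_\alpha$ in which each $A_\alpha$ acts on at most $jk$ sites and $\sum_\alpha\|A_\alpha\|\le w$.

In that case $|\langle A\rangle_t|\le w$. The Hermitian part $\operatorname{Re}A=\frac12(A+A^\dagger)$ has the same type, with Hermitian summands. The U-statistic $U_n$ has type $(1,b)$.

**Lemma 2 (Commutator Growth).** *If $A$ has type $(j,w)$, then $\mathcal C(A):=\frac12[H,A]$ has type $(j+1,\,jcw)$.*

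*Proof.* By linearity, assume that $A$ acts on a set $S$ of at most $jk$ sites. Then $\mathcal C(A)=\frac n2\,\mathbb E_\Lambda[O_\Lambda,A]$, where $\Lambda$ is a uniform $k$-subset. Each commutator acts on at most $(j+1)k$ sites and has norm at most $2b\|A\|$. It vanishes unless $\Lambda$ meets $S$, which has probability at most $jk\cdot k/n$. So the norms of the summands add up to at most
$$\frac n2\cdot\frac{jk^2}{n}\cdot2b\|A\|=jc\|A\|.\qquad∎$$

The next lemma is the key step. It is the only place in this subsection where the product structure of $\Omega$ is used.

**Lemma 3 (Expansion of Tilted Expectations).** *Let $A$ be Hermitian of type $(j,w)$. There are Hermitian operators $A^{[r]}$, independent of $t$ and of type $\big(j+r,\ 2w\binom{j+r-1}{r}c^r\big)$, such that for all real $t$,*
$$\langle A\rangle_t-\langle A\rangle_0=\sum_{r\ge1}t^r\,\langle A^{[r]}\rangle_t.$$

*Proof.* By linearity, assume that $A$ is Hermitian, acts on a set $S$ of at most $jk$ sites, and has norm $w$. Let $P$ act as $|\psi\rangle\langle\psi|$ on each site of $S$ and as the identity elsewhere. Set
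$$B=A+[P,A].$$
The commutator is anti-Hermitian, so $\operatorname{Re}B=A$. It equals $[P-\frac12\mathbb I,A]$, so its norm is at most $w$. Hence $B$ has type $(j,2w)$.

Since $P\Omega=\Omega$ and $PAP=\langle A\rangle_0P$,
$$B\Omega=A\Omega+PA\Omega-A\Omega=\langle A\rangle_0\,\Omega.$$
Therefore $\Omega_t$ is an eigenvector, with the same eigenvalue $\langle A\rangle_0$, of
$$e^{tH/2}Be^{-tH/2}=B+\sum_{r\ge1}\frac{t^r}{r!}\,\mathcal C^r(B).$$
The series converges for all $t$, since the dimension is finite. Taking the expectation in $\Omega_t$ and then the real part gives
$$\langle A\rangle_0=\langle A\rangle_t+\sum_{r\ge1}\frac{t^r}{r!}\,\langle\operatorname{Re}\mathcal C^r(B)\rangle_t.$$
Put $A^{[r]}=-\operatorname{Re}\mathcal C^r(B)/r!$. By Lemma 2, $\mathcal C^r(B)$ has type $\big(j+r,\ 2w\,j(j+1)\cdots(j+r-1)\,c^r\big)$, so $A^{[r]}$ has the stated type. ∎

We now apply Lemma 3 twice.

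**Proposition 1 (Two-Sided Gaussian Approximation).** *For every $n\ge k$ and $|t|<1/c$,*
$$\Big|\Phi_n(t)-\frac{v_nt^2}{2}\Big|\le R(|t|),\qquad\text{where}\quad R(s)=\frac{4bc^2s^3}{1-cs}.$$

*Proof.* Let $x=c|t|<1$. Apply Lemma 3 to $U_n$, which has type $(1,b)$, and put $W=U_n^{[1]}$. By (4),
$$\big|\Phi_n'(t)-t\langle W\rangle_t\big|\le2b\sum_{r\ge2}x^r.\tag{5}$$
Dividing by $|t|$ and letting $t\to0$ shows that $\langle W\rangle_0=\Phi_n''(0)=v_n$.

Next apply Lemma 3 to $W$, which has type $(2,2bc)$:
$$\big|t\langle W\rangle_t-tv_n\big|\le4bc|t|\sum_{r\ge1}(r+1)x^r=4b\sum_{r\ge2}r\,x^r.\tag{6}$$
Adding (5) and (6) gives
$$|\Phi_n'(t)-v_nt|\le4b\sum_{r\ge2}(r+1)\,c^r|t|^r.$$
Integrating from $0$ to $t$, we obtain $|\Phi_n(t)-v_nt^2/2|\le4b\sum_{r\ge2}c^r|t|^{r+1}=R(|t|)$. ∎

**Remark 3 (Comparison with [1, Corollary 6]).** Expanded in powers of $s$,
$$R(s)=\sum_{r\ge3}4\,k^{2r-2}b^rs^r.$$
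For $r\ge3$ we have $r!\le2r^{r-2}$, so $2^rr^{r-2}/r!\ge2^{r-1}\ge4$. Thus $R\le\Psi$ term by term, and Proposition 1 implies (1).

**Remark 4 (General Local Observables).** The proof does not use permutation symmetry. Take any product state and any sum $K=\sum_\Lambda h_\Lambda$ of observables acting on at most $k$ sites each, with $\sum_{\Lambda\ni i}\|h_\Lambda\|\le g$ for every site $i$. Lemma 2 then holds for $H=K-\langle K\rangle\mathbb I$ with $c=kg$. For $kg|t|<1$, the same argument gives
$$\Big|\log\langle e^{tK}\rangle-t\langle K\rangle-\frac{t^2}{2}\operatorname{Var}(K)\Big|\le\frac{4k^2g^2|t|^3}{1-kg|t|}\sum_\Lambda\|h_\Lambda\|.$$

### B. Bernstein-Type Inequality and Sample Complexity

**Theorem 3 (Variance-Sensitive Concentration).** *For every $n\ge k$ and $\varepsilon>0$,*
$$\Pr\big(|Z_n-f(\rho)|\ge\varepsilon\big)\le2\exp\Big(-n\sup_{0\le t<1/c}\Big\{t\varepsilon-\frac{v_nt^2}{2}-R(t)\Big\}\Big).\tag{7}$$
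*In particular,*
$$\Pr\big(|Z_n-f(\rho)|\ge\varepsilon\big)\le2\exp\Big(-\frac{n\varepsilon^2}{2D}\Big),\qquad D=v_n+\sqrt{8k^4b^3\varepsilon}+k^2b\,\varepsilon.\tag{8}$$

*Proof.* Markov's inequality for $e^{\pm nt(Z_n-f(\rho))}$ and Proposition 1 give (7).

For (8), write $D=v_n+\sqrt{8bc^2\varepsilon}+c\varepsilon$ and take $t=\varepsilon/D<1/c$. Then
$$R(t)=t^2\,\frac{4bc^2\varepsilon}{D-c\varepsilon}\le\frac{t^2}{2}\sqrt{8bc^2\varepsilon}.$$
So the expression in braces is at least $t\varepsilon-Dt^2/2=\varepsilon^2/(2D)$. ∎

**Remark 5 (Comparison with the Tail Bounds of [1]).** Since $R\le\Psi$, the bound (7) implies [1, Corollary 7]. Fixing $t$ and using $v_n\to V$ gives the asymptotic rate bound of [1, Theorem 2].

The bound (8) implies [1, Corollary 8], where $2D$ is replaced by the larger quantity $2v_n+4\sqrt{8e^3k^4b^3\varepsilon}+8ek^2b\varepsilon$.

Finally, (8) shows that the failure probability is at most $\delta$ whenever $n\ge2D\varepsilon^{-2}\log(2/\delta)$. This is the sample-size condition derived in the proof of [1, Theorem 3], with smaller constants. Both derivations give a sufficient number of copies, not a necessary one.

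### C. The Moderate Deviation Principle

Because Proposition 1 is two-sided, it also gives the matching lower bound on tail probabilities. The deduction is Cramér's change of measure, as in the Gärtner–Ellis theorem [17]. We include it for completeness.

**Theorem 4 (MDP).** *Suppose that $V>0$, and let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Then, for large $n$,*
$$\Pr\big(|Z_n-f(\rho)|\ge\varepsilon_n\big)\le2\exp\Big[-\frac{n\varepsilon_n^2}{2V}\big(1-\mathcal O(\varepsilon_n)-\mathcal O(n^{-1})\big)\Big].\tag{9}$$
*The right side is $(2+o(1))\,e^{-n\varepsilon_n^2/(2V)}$ when $n\varepsilon_n^3\to0$. In all cases,*
$$\lim_{n\to\infty}-\frac1{n\varepsilon_n^2}\log\Pr\big(|Z_n-f(\rho)|>\varepsilon_n\big)=\frac1{2V},\tag{10}$$
*and the same limit holds with $\ge$ in place of $>$.*

*Proof.* By (2), $v_n=V+\mathcal O(1/n)$. Taking $t=\varepsilon_n/V$ in (7) gives (9). The error in the exponent is $\mathcal O(n\varepsilon_n^3+\varepsilon_n^2)$, which tends to zero when $n\varepsilon_n^3\to0$.

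It remains to bound the probability in (10) from below. Put $X_n=(Z_n-f(\rho))/\varepsilon_n$ and $a_n=n\varepsilon_n^2/V\to\infty$. For each fixed real $u$, Proposition 1 gives
$$\mathbb E\,e^{a_nuX_n}=e^{n\Phi_n(u\varepsilon_n/V)}=e^{a_n(u^2/2+o(1))}.\tag{11}$$

Fix $\eta>0$ and let $u=1+\eta$. Let $Q_n$ be the probability measure whose density with respect to the original law is proportional to $e^{a_nuX_n}$. Markov's inequality, with (11) at $u$ and $u\pm\eta$, gives
$$Q_n\big(\pm(X_n-u)\ge\eta\big)\le\exp\Big(a_n\Big[\frac{(u\pm\eta)^2-u^2}{2}\mp\eta u-\eta^2+o(1)\Big]\Big)=e^{-a_n(\eta^2/2+o(1))}.$$
Hence $Q_n(1<X_n<1+2\eta)\to1$. Undoing the change of measure,
$$
\begin{aligned}
\Pr(X_n>1)&\ge e^{-a_nu(1+2\eta)}\;\mathbb E\big[e^{a_nuX_n}\big]\;Q_n(1<X_n<1+2\eta)\\
&=\exp\Big(-a_n\Big[u(1+2\eta)-\frac{u^2}{2}+o(1)\Big]\Big).
\end{aligned}
$$
As $\eta\to0$, the quantity $u(1+2\eta)-u^2/2$ tends to $1/2$. Together with (9), this proves both versions of (10). ∎

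## VI. Conclusion

Uniqueness and Cramér–Rao efficiency of quantum U-statistics follow from polarization, an overlap count and Cauchy–Schwarz. The concentration bound and both halves of the MDP follow from the eigenvalue equation $(A+[P,A])\,\Omega=\langle A\rangle_0\,\Omega$, applied first to the U-statistic and then to the first coefficient of its expansion. Bounds on individual higher cumulants, which serve as an intermediate step in [1], are neither needed nor reproved here.
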